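\documentclass[11pt]{article}

\usepackage{amsmath,amssymb,amsthm,fullpage,times}
\usepackage[authoryear,round]{natbib}
\usepackage{algorithm}
\usepackage{algorithmic}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\veps}{\varepsilon}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bJ}{\mathbf{J}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bQ}{\mathbf{Q}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\bV}{\mathbf{V}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\hM}{\widehat{\mathbf{M}}}
\newcommand{\hA}{\widehat{\mathbf{A}}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
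\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\polylog}{polylog}
\DeclareMathOperator{\proj}{proj}
\DeclareMathOperator{\dist}{dist}

\title{Learning Mixtures of Linear Regressions from Non-Gaussian\\ and Dependent Data with Linear Sample Complexity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a mixture of linear regressions, each label is produced by one of $k$ unknown linear maps, and the learner is not told which. Li and Liang gave an algorithm whose sample complexity is nearly linear in the dimension $d$ when the samples are independent, the labels are noiseless, and each component draws its covariates from its own centered Gaussian. We show that linear complexity requires none of these three conditions. It suffices that the covariates are sub-Gaussian at some scale $\sigma$, and that a small fraction of each component lies at distance $40\sigma\sqrt k$ from any $k$ given hyperplanes through the origin. The labels may be vectors, with spherical Gaussian noise of unknown level. With the other parameters fixed, our algorithm attains the optimal error $O(\sqrt{d/N})$ from $N$ samples, in time $\tilde O(Nd)$ for scalar labels. The distance $\sigma\sqrt k$ is a threshold: if it is lowered by a constant factor, efficient statistical query algorithms need $d^{2-o(1)}$ samples. As an application, a stable switched linear system whose modes are never observed can be identified from one trajectory at the optimal rate, in time comparable to least squares.
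\end{abstract}

\section{Introduction}\label{sec:intro}

A Mixture of Linear Regressions (MLR) has $k$ hidden linear maps. Each observation consists of a covariate $x\in\R^d$ and a label obtained by applying one of the maps to $x$. The task is to find the maps without knowing which one produced which label.

The usual reason for fitting several maps is that the data come in several types, and different types have different covariates. \citet{li2018} showed that this heterogeneity need not be expensive. If component $i$ draws $x$ from an unknown Gaussian $\cN(0,\mathbf\Sigma_i^2)$, then $\tilde O(d)$ noiseless samples suffice for fixed $k$, although the covariances have $d^2$ entries each. Their algorithm cancels the covariances by an exact identity between Gaussian moments, and they suggested that their techniques might reach further.

It has remained unclear whether linear sample complexity is special to Gaussian data. For components with general unknown distributions, the guarantees we know of have a power of $d$ that grows with $k$. The gap also matters outside of independent sampling. In a switched linear system $x_{t+1}=\bA_{z_t}x_t+\text{noise}$ with hidden modes $z_t$, the pairs $(x_t,x_{t+1})$ form an MLR in which every sample has its own distribution and depends on the earlier ones.

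We show that what governs the problem is how far the tails of each component reach. Call a component \emph{spread to distance $L$} if, for any $k$ hyperplanes through the origin, a fixed positive fraction of the data belongs to that component and is at distance at least $L$ from all of them. Suppose the covariates are sub-Gaussian at scale $\sigma$, and regard all parameters except the dimension and the error $\veps$ as constants.
\begin{itemize}
\item If each component is spread to distance $40\sigma\sqrt k$, then $N=O(d/\veps^2)$ noisy samples and time $\tilde O(Nd)$ suffice. Nothing else is assumed about the covariates or the assignment of points to components, and both may depend on the past. For labels in $\R^m$ the maps are recovered in operator norm from $O((d+m)/\veps^2)$ samples.
\item If each component is only spread to distance $c\sigma\sqrt k$ for a small constant $c$, then efficient statistical query algorithms need $d^{2-o(1)}$ samples, even for independent data.
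\end{itemize}
The spread condition holds for Gaussians with different means and covariances, for arbitrary sub-Gaussian distributions after a Gaussian perturbation, and for stable switched systems under a wide class of switching rules.

The main technique is a variant of the moment descent of \citet{li2018}, which we call \emph{tail descent}. It keeps $k$ candidate hyperplanes, selects the rare points that are far from all of them, and moves a candidate along a top principal direction of those points. The unknown covariate distributions never have to be canceled, because on the selected points the signal is larger than they are.

\paragraph{Organization.} After discussing earlier work in Section~\ref{sec:related}, we state the model and the theorems in Section~\ref{sec:result}. Section~\ref{sec:overview} explains the ideas, and Section~\ref{sec:algo} gives the algorithm with its key lemmas. All proofs are in the appendix.

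\section{Related Work}\label{sec:related}

Most guarantees for MLR assume that all components have standard Gaussian covariates \citep{yi2014,zhong2016}. In that setting the dependence on $k$ was lowered to subexponential by \citet{chen2020} and to quasi-polynomial by \citet{dk2020}. \citet{dk2025} obtained polynomial-time density estimation at constant noise. \citet{cao2026} extended this to all noise levels and obtained polynomial-time exact recovery without noise. Tensor methods allow a non-Gaussian distribution provided all components share it \citep{chaganty2013,sedghi2016}.

The closest work is \citet{li2018}, described above. \citet{candocia2026} analyze gradient EM when the components are spherical Gaussians with well-separated means. \citet{jain2023} allow general component distributions, but need batches of samples known to come from a single component. List-decodable regression \citep{karmalkar2019,raghavendra2020} recovers a certifiably anti-concentrated component regardless of the others, in time $d^{\poly(k)}$ for equal weights.

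For linear dynamical systems, least squares attains the rate $\sqrt{d/N}$ up to logarithms, and this rate is optimal \citep{simchowitz2018}. Least squares also applies to switched systems with observed modes \citep{shi2022}. For hidden modes, the algebraic method of \citet{vidal2003} fits a polynomial of degree $k$ that vanishes on the data, and \citet{hojjatinia2019} correct it for noise. That polynomial has $\binom{d+k}{k}$ coefficients. \citet{block2023} learn piecewise affine systems given an oracle for an intractable fitting problem. We are not aware of an earlier efficient algorithm that identifies hidden modes from a trajectory of length linear in $d$.

Several of our ingredients have earlier sources. Taking random steps in the top eigenspace of a residual-weighted moment matrix is due to \citet{li2018}. PCA on samples with large labels or residuals was used for Gaussian inputs by \citet{chenmeka2020} and \citet{ckm2021}. Favoring points far from the current fit is the adaptive sampling idea of \citet{deshpande2006}. Products of residuals appear in \citet{vidal2003} and \citet{zhong2016}. Unbiased removal of Gaussian noise is classical \citep{stefanski1989}, and Fourier methods were brought to MLR by \citet{chen2020}. Our lower bound follows the moment matching method of \citet{dks2017}.

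\section{Problem Definition and Our Result}\label{sec:result}

We observe $(x_t,y_t)\in\R^d\times\R^m$ for $t=1,\dots,N$, where
\begin{equation}\label{eq:model}
y_t=\bA_{z_t}x_t+\tau g_t .
\end{equation}
The weights $\bA_1,\dots,\bA_k\in\R^{m\times d}$, the noise level $\tau\ge0$ and the indices $z_t\in[k]$ are unknown, and $k\ge2$. The noise $g_t\sim\cN(0,\bI_m)$ is independent of $(x_s,z_s)_{s\le t}$ and $(g_s)_{s<t}$. Otherwise $(x_t,z_t)$ may be generated in any way. Ordinary MLR is the case of independent samples with $m=1$.

\paragraph{Notations.} We write $\|\cdot\|$ for the Euclidean and operator norms, and $C$ for absolute constants. For a failure probability $\beta\in(0,1/2)$, put
\[
D=d+m+\log(1/\beta),\qquad \eta=\sqrt{D/N}.
\]
Running time counts real arithmetic operations, evaluations of elementary functions and random draws. The \emph{spread} of component $i$ at distance $\ell$ is
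\[
q_i(\ell)=\min_{\|v_1\|=\dots=\|v_k\|=1}\ \frac1N\,\#\Big\{t:\ z_t=i,\ \min_{j}|\ip{v_j}{x_t}|\ge\ell\Big\}.
\]

\paragraph{Assumptions.} The parameters $k$, $\sigma\ge\max\{1,\tau\}$ and $p,\delta,\Delta\in(0,1]$ are known.
\begin{enumerate}
\item[\textbf{(A1)}] For every nonempty $S\subseteq[N]$ and every orthogonal projection $\bP$ of rank $r\ge1$,
\[
\sum_{t\in S}\|\bP x_t\|^2\le\sigma^2\Big(r|S|+rD+|S|\log\frac{eN}{|S|}\Big).
\]
\item[\textbf{(A2)}] For every $i$, we have $q_i(p)\ge p$ and $q_i(L)\ge\delta$, where $L=40\sigma\sqrt k$.
\item[\textbf{(A3)}] For all $i\ne j$, we have $\|\bA_i\|\le1$ and $\|\bA_i-\bA_j\|\ge\Delta$.
\end{enumerate}

The first two assumptions are properties of the realized data. \textbf{(A1)} is what a sample from a sub-Gaussian distribution satisfies. The first half of \textbf{(A2)} is a small-ball condition, which replaces lower bounds on the mixing weights and the covariances. The second half is the tail condition, and $\delta$ may be exponentially small in $k$ and $\sigma$. Under \textbf{(A3)}, two weights may differ by a matrix of rank one.

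\paragraph{Our result.} Let $\Gamma=k\sigma\log(e/\delta)/(p\Delta)$. Throughout, $K$ denotes a quantity of the form $\exp(\Gamma^{O(1)})$, which may change between occurrences. It does not depend on $d$, $m$ or $N$.

\begin{theorem}[Main]\label{thm:main}
Consider model~\eqref{eq:model} under \textbf{(A3)}, with $N\ge KD$. Algorithm~\ref{alg:main} runs in time $K\,Nm(d+m)\polylog(N/\beta)$. Outside an event of probability $\beta$, if the data satisfy \textbf{(A1)} and \textbf{(A2)}, then for some permutation $\pi$ its output satisfies
\[
\|\hA_i-\bA_{\pi(i)}\|\le K\sqrt{\frac{d+m+\log(1/\beta)}{N}}\qquad\text{for all } i\in[k].
\]
If $\tau=0$, the same data yield any error $\veps\in(0,1)$, at the cost of a factor $\log(e/\veps)$ in time.
\end{theorem}

At constant noise this rate is optimal up to the factor $K$, even for a learner who sees the $z_t$. We give two settings in which the assumptions hold.

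\begin{corollary}[Independent data]\label{cor:iid}
Assume \textbf{(A3)}, and let the $(x_t,z_t)$ be i.i.d.\ with $\E\exp(\ip vx^2/\sigma_0^2)\le2$ for all unit $v$, where $\sigma_0\ge\max\{1,\tau\}$. Put $\sigma=C\sigma_0$. Suppose that for all $i$ and all unit $v_1,\dots,v_k$,
\[
\Pr\big[z=i,\ \min_j|\ip{v_j}x|\ge p\big]\ge2p,\qquad
\Pr\big[z=i,\ \min_j|\ip{v_j}x|\ge L\big]\ge2\delta .
\]
Then for $N\ge KD$ the conclusion of Theorem~\ref{thm:main} holds with probability $1-2\beta$.

In particular, suppose each component has probability at least $p_{\min}$, and its covariate distribution is the convolution of $\cN(0,\bI)$ with an arbitrary distribution of its own. Then the two conditions hold, with $K=\exp\big(\poly(\frac{k\sigma_0}{p_{\min}\Delta})\big)$.
\end{corollary}

This contains the model of \citet{li2018}, now with means and noise. It also covers linear experts on Gaussian inputs under a softmax gate with bounded parameters, since such a gate is bounded below outside a set of arbitrarily small probability, uniformly in $d$.

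\begin{corollary}[Switched linear systems]\label{cor:switch}
Let $x_1=\tau g_0$ and $x_{t+1}=\bA_{z_t}x_t+\tau g_t$ in $\R^d$, with $1\le\tau\le\kappa$ and $\|\bA_i-\bA_j\|\ge\Delta$ for $i\neq j$. Suppose every product of $h$ of the matrices has norm at most $\kappa\rho^h$, where $0<\rho<1$. Let $z_t$ be drawn by any randomized rule that sees $x_t$ and the history $\mathcal H_t=(x_s,z_s)_{s<t}$. Suppose that
\[
\Pr[z_t=i\mid\mathcal H_t,x_t]\ge\phi_{t,i}
\]
for some nonnegative functions $\phi_{t,i}$ of $\mathcal H_t$, and that $\min_i\sum_t\phi_{t,i}\ge p_{\min}N$ with probability $1-\beta$. Let $K=\exp\big(\poly(\frac{k\kappa}{(1-\rho)p_{\min}\Delta})\big)$ and $N\ge KD$. Then from $x_1,\dots,x_{N+1}$ alone one can estimate all the $\bA_i$, up to permutation, to operator norm error $K\sqrt{D/N}$. This takes time $KNd^2\polylog(N/\beta)$ and succeeds with probability $1-3\beta$.
\end{corollary}

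The mode may change at every step. Provided each mode is used often enough, the corollary covers any fixed sequence, a hidden Markov chain, and any state feedback with a delay of one step. It also covers an adversary who sees the current state but must leave each mode probability $p_{\min}$. It does not cover deterministic functions of the current state.

Our second theorem shows that the distance $L$ in \textbf{(A2)} has the right order. A statistical query (SQ) algorithm with sample size $n$ submits functions $f(x,y)\in[0,1]$. For each it receives $\bar f=\E f$ up to an adversarial error $\max\{1/n,\sqrt{\bar f(1-\bar f)/n}\}$. This is the $\mathrm{VSTAT}(n)$ model of \citet{feldman2017}.

\begin{theorem}[Lower bound]\label{thm:lower}
Fix $c\in(0,1)$ and let $d$ be sufficiently large. In each setting below, an SQ algorithm with sample size $d^{2-c}$ needs $\exp(\Omega(d^{c/3}))$ queries to recover the weights to error $1/5$ with probability $2/3$.
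\begin{enumerate}
\item $k\ge8$ is any fixed even number and $m=\tau=\Delta=1$. The hypotheses of the first part of Corollary~\ref{cor:iid} hold with an absolute constant $\sigma_0$ and with $p=\delta$ depending only on $k$, except that $L$ is replaced by $\sqrt k/3$.
\item $k=2$, $m=d$, $\Delta=1$, and the two components are equally likely with covariates $\cN(0,\bI)$. The Gaussian noise has an unknown covariance between $\frac34\bI$ and $\bI$.
\end{enumerate}
\end{theorem}

The second part explains why model~\eqref{eq:model} leaves the level of the noise unknown but fixes its shape.

Table~\ref{tab} compares the results. Our gain is in generality at optimal dependence on $d$ and $\veps$, and the factor $K$ is large. For centered Gaussian covariates without noise, the bound of \citet{li2018} is polynomial in $\sigma$, $1/\Delta$ and $1/p_{\min}$ for fixed $k$, while ours is exponential. For standard Gaussian covariates, the works cited above have a much better dependence on $k$.

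\begin{table}[t]
\centering\scriptsize
\begin{tabular}{c|c|c|c|c}
\hline
 & covariates of a component & label noise & samples $N$ & time\\ \hline
\citet{chen2020} & $\cN(0,\bI)$ & $O(\veps)$ & $\tilde O(d)$ at fixed $\veps$ & $\tilde O(Nd)$\\
\citet{cao2026}, exact recovery & $\cN(0,\bI)$ & none & $\poly(d)$ & $\poly(d)$\\
\citet{li2018} & its own centered Gaussian & none & $\tilde O(d)$ & $\tilde O(Nd)$\\
list decoding & certifiably anti-concentrated & small & $d^{\poly(k)}$ & $d^{\poly(k)}$\\
\citet{vidal2003} & generic, may be dependent & none & $\Theta(d^k)$ & $d^{O(k)}$\\ \hline\hline
this paper & \textbf{(A1)} and \textbf{(A2)}, may be dependent & Gaussian, unknown level & $O(d/\veps^2)$ & $\tilde O(Nd)$\\ \hline
\end{tabular}
\caption{Parameter recovery for scalar labels, with $k$ and the conditioning parameters held fixed.}\label{tab}
\end{table}

\section{Overview}\label{sec:overview}

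We first describe the case of scalar noiseless labels, with weight vectors $w_1,\dots,w_k$.

\paragraph{Tail descent.} Let $a_1,\dots,a_k$ be the candidates and let $\xi=\max_i\|w_i-a_i\|$. If the worst-served $w_i$ is within $\xi/2$ of another candidate, copying that candidate makes progress. Otherwise \textbf{(A2)} provides a $\delta$ fraction of points whose residuals against all candidates are at least $L\xi/2$. Select all points with this property.

A selected point may come from any component $j$, but it always has $|\ip{w_j-a_j}x|\ge L\xi/2$. Some component contributes a $1/k$ share of the selection. So the second moment of the selected points is of order at least $L^2/k$ along one of the error vectors $w_j-a_j$. By \textbf{(A1)}, a $\delta$ fraction of the data has second moment above $3\sigma^2$ in only $O(\log(1/\delta))$ directions. Hence, when $L^2/k\gg\sigma^2$, an error vector correlates with a subspace whose dimension does not depend on $d$. A random step in that subspace makes progress with probability independent of $d$. The hard instances of Theorem~\ref{thm:lower} use the same comparison in reverse: when $L^2/k\ll\sigma^2$, the other components can hide the signal by lowering their variance.

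\paragraph{Removing the noise.} The noise may be far larger than the threshold $L\xi/2$, so we cannot tell which points to select. However, we only need the moments of the selection. We replace the threshold by a trigonometric polynomial, on which Gaussian noise acts through an explicit invertible map. One concentration bound covers all such polynomials at once. Every step can therefore reuse the whole data set, and no mixing argument is needed.

\paragraph{From the warm start to the optimal rate.} Assigning each point to its nearest candidate leaves a bias that does not vanish with $N$. To estimate component $i$ we instead use least squares with a weight that vanishes to second order on the other $k-1$ candidates. The bias is then of higher order in their errors, so iterating converges. For vector labels, we first find one output direction along which all the components differ.

\section{Algorithm}\label{sec:algo}

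\subsection{Filtered Moments}\label{sec:filter}

Put
\[
\zeta=\frac{\min\{p,\delta\}}{16k},\qquad H=L+2\sigma\sqrt{3+\log(1/\zeta)},\qquad \Lambda=\lceil\log(2e/\delta)\rceil .
\]
For a width $0<B\le H$, let $n=\lceil16(H/B)^4\log(1/\zeta)\rceil$ and define the soft threshold
\[
\psi_B(r)=\Pr\Big[\mathrm{Binomial}\big(n,\sin^2(r/H)\big)\ge \frac{nB^2}{2H^2}\Big].
\]
Markov's and Hoeffding's inequalities, with $0.7u^2\le\sin^2u\le u^2$ for $|u|\le1$, give
\begin{equation}\label{eq:psi}
0\le\psi_B(r)\le\min\Big\{1,\frac{2r^2}{B^2}\Big\},\quad
\psi_B(r)\le\zeta\ \text{ if }|r|\le \frac B2,\quad
\psi_B(r)\ge1-\zeta\ \text{ if }B\le|r|\le H .
\end{equation}
Also $\psi_B(r)=\sum_{|l|\le n}c_le^{2\ii lr/H}$ with $|c_l|\le1$.

Write $Z_t=(1,x_t,y_t)$ for an observed point and $\bar Z_t=(1,x_t,\bA_{z_t}x_t)$ for its noiseless version. Let $F$ be a list of at most $k$ pairs $(u,a)\in\R^m\times\R^d$ with $\|u\|=1$ and $\|a\|\le1$. It defines the \emph{filter}
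\[
\omega_{F,B}(1,x,y)=\prod_{(u,a)\in F}\psi_B\big(\ip uy-\ip ax\big).
\]
For a function $\omega$, let $\bM(\omega)=\frac1N\sum_t\omega(\bar Z_t)\bar Z_t\bar Z_t^\top$. Its top left entry is the \emph{mass} $\mu$, and we write $\bM_{xx}$, $\bM_{yx}$ and so on for its blocks. Component $i$ contributes
\[
\mu_i=\frac1N\sum_{t:z_t=i}\omega(\bar Z_t),\qquad \bX_i=\frac1N\sum_{t:z_t=i}\omega(\bar Z_t)x_tx_t^\top .
\]
A filter keeps the components that are far from $F$ and removes those that are close to it.

\begin{lemma}[Filters]\label{lem:filter}
Assume \textbf{(A1)}--\textbf{(A3)} and $\eta^2\le\zeta$. Let $\omega=\omega_{F,B}$ and $\dist_i=\min_{(u,a)\in F}\|\bA_i^\top u-a\|$, which is $\infty$ for empty $F$.
\begin{enumerate}
\item If $\dist_i\ge B/L$, then $\mu_i\ge\delta/2$. If $\dist_i\ge B/p$ and $|F|<k$, then $\bX_i\succeq\frac12p^3\bI$.
\item If $\dist_i\le B/H$, then $\mu_i\le2\zeta$. In all cases $\|\bX_i\|\le\sigma^2\big(12(\sigma\dist_i/B)^{3/2}+\eta^2\big)$.
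\end{enumerate}
\end{lemma}

We estimate $\bM(\omega)$ as follows. Let $\bJ$ be the projection onto the $y$ coordinates, and let $s$ be a guess for $\tau^2$. For a real trigonometric polynomial $\omega(Z)=\sum_\theta c_\theta e^{\ii\ip\theta Z}$, define
\begin{equation}\label{eq:est}
\hM(\omega)=\mathrm{Re}\sum_\theta c_\theta\,e^{s\|\bJ\theta\|^2/2}\,\frac1N\sum_te^{\ii\ip\theta{Z_t}}\Big((Z_t-\ii s\bJ\theta)(Z_t-\ii s\bJ\theta)^\top-s\bJ\Big),
\end{equation}
and let $\hat\mu$ be its top left entry. Let $\bM^{(v)}(\omega)$ be the expected value of $\bM(\omega)$ after fresh noise $\cN(0,v\bJ)$ is added to every $\bar Z_t$, with the data held fixed.

\begin{lemma}[Denoising]\label{lem:denoise}
Assume \textbf{(A3)}, $N\ge D$ and $R\ge1$. Outside an event of probability $\beta/2$, \textbf{(A1)} implies the following. For all $s\in[0,\tau^2]$ and all $\omega$ whose frequencies satisfy $\|\theta\|\le R$,
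\[
\|\hM(\omega)-\bM^{(\tau^2-s)}(\omega)\|\le K_\omega\eta,\qquad
\|\bM^{(\tau^2-s)}(\omega)-\bM(\omega)\|\le K_\omega(\tau^2-s),
\]
where $K_\omega=k^3e^{C\sigma^2R^2}\sum_\theta|c_\theta|$.
\end{lemma}

A filter has frequencies of norm at most $kn$, and $\sum|c_\theta|\le(2n+1)^k$. Every width used below is at least some $B_{\min}=\Gamma^{-O(1)}$, so $K_\omega\le K$. Call the estimates \emph{$\nu$-accurate} if $\|\hM(\omega)-\bM(\omega)\|\le\nu$ for all filters of width at least $B_{\min}$.

\medskip\noindent\emph{In Lemmas~\ref{lem:step}--\ref{lem:exact} the data are fixed, \textbf{(A1)}--\textbf{(A3)} hold, and the estimates are $\nu$-accurate with $\eta\le\nu\le\nu_0=\delta\,\Gamma^{-C}$. The constant in $\nu_0$ is chosen after all the other parameters of those lemmas. Probabilities refer to the random choices of the algorithm, and $\beta'=(\beta/N)^3$.}

\subsection{Warm Start for One Output Direction}\label{sec:warm}

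Fix a unit vector $u\in\R^m$ and an accuracy $\veps=\Gamma^{-O(1)}\le1$. Algorithm~\ref{alg:descent} approximates the vectors $w_i=\bA_i^\top u$. In it, $\proj$ is the projection onto the unit ball, and
\[
f(\lambda)=\Pr\Big[\mathrm{Binomial}\Big(n',\frac{\lambda+1}{\Lambda+4}\Big)\ge\frac{6n'}{\Lambda+4}\Big],\qquad n'=\lceil(\Lambda+4)^2\log(2d)\rceil .
\]
This is a polynomial of degree at most $n'$ that maps $[-1,\Lambda+3]$ into $[0,1]$. By Hoeffding's inequality, $f\le(2d)^{-2}$ on $[-1,4]$ and $f\ge3/4$ on $[6,\Lambda+3]$. It lets us draw a random vector from a top eigenspace using only matrix-vector products.

\begin{algorithm}[ht]
\caption{\textsc{TailDescent}($u,\veps$)}\label{alg:descent}
\begin{algorithmic}[1]
\ENSURE A list of at most $k$ vectors that contains an $\veps$-approximation of each $\bA_i^\top u$.
\STATE $\veps'\leftarrow\veps L/(2H)$ and $T\leftarrow\lceil128k\Lambda^2\log(k/\veps'^2)\rceil$.
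\FOR{$K\log(N/\beta)$ independent trials}
\STATE $a_1,\dots,a_k\leftarrow0$. Record this tuple.
\FOR{$T$ steps}
\STATE Draw $i,j\in[k]$ and $h\in\{1,\frac12,\frac14,\dots\}\cap[\veps'/2,1]$ uniformly, and draw $g\sim\cN(0,\bI_d)$.
\STATE Let $\hM$ be the estimate for $F=((u,a_l))_{l\in[k]}$ and $B=Lh/2$.
\STATE With probability $1/2$, set $a_i\leftarrow a_j$. Otherwise, if $\hat\mu\ge\delta/4$, set
\[
a_i\leftarrow\proj\Big(a_i+\frac h{16\Lambda^{3/2}}\,f\Big(\frac{\hM_{xx}}{\sigma^2\hat\mu}\Big)g\Big).
\]
\STATE Record the tuple $(a_1,\dots,a_k)$.
\ENDFOR
\ENDFOR
\STATE Say that a list $\mathcal L$ \emph{passes} if $\hat\mu<\delta/4$ for $F=((u,a))_{a\in\mathcal L}$ and $B=L\veps$.
\RETURN a shortest passing sublist of a recorded tuple.
\end{algorithmic}
\end{algorithm}

\begin{lemma}[One step]\label{lem:step}
If $\max_i\|w_i-a_i\|>\veps'$, then with probability at least $1/(16k^2\log_2(4/\veps'))$ one step multiplies $\Phi=\sum_i\|w_i-a_i\|^2$ by at most $1-1/(128k\Lambda^2)$.
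\end{lemma}

\begin{lemma}[Warm start]\label{lem:warm}
With probability $1-\beta'$, \textsc{TailDescent} returns a list $\mathcal L$ such that every $w_i$ is within $\veps$ of $\mathcal L$. Moreover, $|\mathcal L|=k$ if $\min_{i\ne j}\|w_i-w_j\|>2\veps$, and $|\mathcal L|<k$ if this minimum is at most $\veps'$.
\end{lemma}

\subsection{Finding a Direction that Separates the Weights}\label{sec:separate}

If $\bA_i-\bA_j$ has rank one, a random output direction sees only a $1/\sqrt m$ share of it. Algorithm~\ref{alg:separate} finds a good direction by filtering out the components that are already distinguished and examining the regression residuals of the others. Its parameters are
\[
\gamma_1=\frac{p^{3/2}\Delta}{26\sigma\sqrt k},\qquad\veps_2=\frac{\gamma_1}{5k^3},\qquad\gamma=\frac{\veps_2L}{2H},
\]
and a sufficiently small $\veps_1=\Gamma^{-O(1)}\le\gamma_1$.

\begin{algorithm}[ht]
\caption{\textsc{Separate}}\label{alg:separate}
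\begin{algorithmic}[1]
\ENSURE A unit vector $u$ for which the vectors $\bA_i^\top u$ are $\gamma$-separated.
\FOR{$K\log(N/\beta)$ independent trials}
\STATE $\mathcal P\leftarrow\emptyset$.
\FOR{$l=1,\dots,k^2$}
\STATE Draw $F$ uniformly among the subsets of $\mathcal P$ of size at most $k$. Let $\hM=\hM(\omega_{F,p\gamma_1})$.
\STATE Let $\widehat\bV=\hM_{yy}-\hM_{yx}\hM_{xx}^{-1}\hM_{xy}$. By the power method, seek a unit $u_l$ with $u_l^\top\widehat\bV u_l\ge\frac12\lambda_{\max}(\widehat\bV)$.
\STATE Add $(u_l,a)$ to $\mathcal P$ for every $a\in\textsc{TailDescent}(u_l,\veps_1)$.
\ENDFOR
\STATE Draw $b\sim\cN(0,\bI_{k^2})$, and let $u$ be $\sum_lb_lu_l$ scaled to unit length.
\STATE If $\textsc{TailDescent}(u,\veps_2)$ has $k$ elements, \textbf{return} $u$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

Iterative solvers run for a fixed number of iterations. If a subroutine breaks down, as it may after a wrong guess, the current trial is abandoned.

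\begin{lemma}[Separation]\label{lem:separate}
With probability $1-K\log(N/\beta)\beta'$, \textsc{Separate} returns a unit vector $u$ with $\|(\bA_i-\bA_j)^\top u\|\ge\gamma$ for all $i\ne j$.
\end{lemma}

\subsection{Learning the Weights from Warm Start}\label{sec:refine}

Let $u$ be as in Lemma~\ref{lem:separate}, and let $\veps_3=\Gamma^{-O(1)}\le\gamma/4$ be sufficiently small. By Lemma~\ref{lem:warm}, $\textsc{TailDescent}(u,\veps_3)$ returns exactly $k$ vectors. After renumbering the components, they satisfy $\|\bA_i^\top u-a_i\|\le\veps_3$.

\begin{algorithm}[ht]
\caption{\textsc{Refine}($u,a_1,\dots,a_k$)}\label{alg:refine}
\begin{algorithmic}[1]
\FOR{$\lceil\log_2N\rceil$ rounds}
\STATE For each $i$, set $\hA_i\leftarrow\hM_{yx}\hM_{xx}^{-1}$, using $F=((u,a_j))_{j\ne i}$ and $B=p\gamma/2$.
\STATE For each $i$, set $a_i\leftarrow\proj(\hA_i^\top u)$.
\ENDFOR
\RETURN $(\hA_i,a_i)_{i\in[k]}$.
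\end{algorithmic}
\end{algorithm}

\begin{lemma}[Refinement]\label{lem:refine}
From such a warm start, the output of \textsc{Refine} satisfies $\|\bA_i^\top u-a_i\|\le\|\hA_i-\bA_i\|\le\min\{\veps_3,\Gamma^{O(1)}\nu\}$ for all $i$.
\end{lemma}

\begin{lemma}[Noiseless labels]\label{lem:exact}
If $\tau=0$, then from such a warm start $O(k\log N)$ least squares problems, each of condition number $\Gamma^{O(1)}$, determine all the $\bA_i$ exactly.
\end{lemma}

\subsection{Learning with an Unknown Noise Level}\label{sec:all}

Algorithm~\ref{alg:main} raises the guess $s$ from zero in steps of decreasing size. It accepts a guess when the denoised data appear to lie on the $k$ fitted hyperplanes, as measured by the trigonometric polynomial
\[
\omega^\circ(1,x,y)=\prod_{j=1}^k\sin^2\frac{\ip uy-\ip{a_j}x}H .
\]
The quantities $K_0,K_2\le K$ are fixed in Appendix~\ref{app:main}. A run that breaks down counts as a rejection, and the algorithm halts after at most $K\log N$ runs.

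\begin{algorithm}[ht]
\caption{Learning All the Weights}\label{alg:main}
\begin{algorithmic}[1]
\REQUIRE The data $(x_t,y_t)_{t\le N}$ and the parameters $k,\sigma,p,\delta,\Delta,\beta$.
\STATE $s\leftarrow0$.
\FOR{$\alpha=2^l\eta$, where $l=\lfloor\log_2\frac1{K_0\eta}\rfloor,\dots,1,0$}
\REPEAT
\STATE Using $s$ in~\eqref{eq:est}, set $u\leftarrow\textsc{Separate}$ and $(\hA_i,a_i)_i\leftarrow\textsc{Refine}(u,\textsc{TailDescent}(u,\veps_3))$.
\STATE Accept if the $a_i$ are $\gamma/2$-separated and $\hat\mu(\omega^\circ)\le K_2\alpha$. Otherwise set $s\leftarrow s+\alpha$.
\UNTIL{a run is accepted}
\ENDFOR
\RETURN the last $\hA_1,\dots,\hA_k$.
\end{algorithmic}
\end{algorithm}

\section{Conclusion}\label{sec:conclusion}

A fixed number of linear regressions can be unmixed with optimal dependence on the dimension and the error, without a model for the covariates and without independence. For sub-Gaussian data it suffices that every component is spread to distance of order $\sigma\sqrt k$, and for statistical query algorithms this order cannot be lowered.

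We have not optimized the factor $K$. Its exponential dependence on $1/\Delta$ comes from removing the noise at high frequencies, and we do not know whether it can be made polynomial for fixed $k$. It would also be useful to allow heavy-tailed covariates, which arise in switched systems that are stable only in mean square, and noise levels that vary between components.

\appendix

\section{Proof for Filtered Moments}

We begin with consequences of \textbf{(A1)} for $N\ge D$. Let $\omega_t\in[0,1]$ be weights with mean $\mu$. Apply \textbf{(A1)} to the level sets $\{t:\omega_t>\lambda\}$, integrate over $\lambda\in[0,1]$, and use the concavity of $\mu\log(e/\mu)$. For a projection of rank $r$ this gives
\begin{equation}\label{eq:weighted}
\frac1N\sum_t\omega_t\|\bP x_t\|^2\le\sigma^2\big(r\mu+r\eta^2+\mu\log(e/\mu)\big).
\end{equation}
Taking $r=1$ and using $\mu\log(e^2/\mu)\le3\mu^{3/4}$, we get
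\begin{equation}\label{eq:rankone}
\Big\|\frac1N\sum_t\omega_tx_tx_t^\top\Big\|\le\sigma^2(3\mu^{3/4}+\eta^2),\qquad\Big\|\frac1N\sum_tx_tx_t^\top\Big\|\le3\sigma^2,
\end{equation}
where the second bound is~\eqref{eq:weighted} with $\mu=1$. Next, let $v$ be a unit vector and let $\mu$ be the fraction of $t$ with $|\ip v{x_t}|>h$. If $\mu\ge\eta^2$, then~\eqref{eq:weighted} gives $h^2\le\sigma^2(3+\log(1/\mu))$. Hence
\begin{equation}\label{eq:tail}
\tfrac1N\#\{t:|\ip v{x_t}|>h\}\le\max\{\eta^2,e^{3-h^2/\sigma^2}\}.
\end{equation}
For $h=H/2$ and $\eta^2\le\zeta$, the right side is at most $\zeta$.

\begin{proof}[Proof of Lemma~\ref{lem:filter}]
On component $i$, the noiseless residual of a pair $(u,a)$ is $\ip{\bA_i^\top u-a}{x_t}$, and $\|\bA_i^\top u-a\|\le2$. By~\eqref{eq:tail}, at most $k\zeta N$ points of the component have some residual larger than $H$ in absolute value.

Suppose $\dist_i\ge B/\ell$. Apply the definition of $q_i(\ell)$ to the directions of the vectors $\bA_i^\top u-a$. At least $(q_i(\ell)-k\zeta)N$ points of the component have all absolute residuals in $[B,H]$. Each has weight at least $1-k\zeta$ by~\eqref{eq:psi}, so they carry mass at least $q_i(\ell)-2k\zeta$. For $\ell=L$ this is at least $\delta/2$. If $\ell=p$ and $|F|<k$, we may add any unit $v$ to the list of directions. Then mass at least $p/2$ lies on points with $|\ip v{x_t}|\ge p$, so $v^\top\bX_iv\ge p^3/2$.

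For part 2, take the pair that attains $\dist_i$. If $\dist_i\le B/H$, its absolute residual exceeds $B/2$ on at most $\zeta N$ points of the component, by~\eqref{eq:tail}. The others have weight at most $\zeta$, so $\mu_i\le2\zeta$. In general, \eqref{eq:psi} and~\eqref{eq:rankone} give $\mu_i\le6\sigma^2\dist_i^2/B^2$. The first inequality in~\eqref{eq:rankone} then bounds $\|\bX_i\|$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:denoise}]
Let $P_N$ be the empirical distribution of the $Z_t$. Let $Q_N=\frac1N\sum_t\cN(\bar Z_t,\tau^2\bJ)$, the average of their conditional distributions given the past and $(x_t,z_t)$. For $\vartheta=(\theta,v,v')$ with $\|\theta\|\le R$ and $\|v\|,\|v'\|\le1$, put
\[
f_\vartheta(Z)=e^{\ii\ip\theta Z}\ip vZ\ip{v'}Z .
\]
Let $\varsigma=k\sigma$. We first show that, outside an event of probability $2e^{-D}\le\beta/2$, \textbf{(A1)} implies
\begin{equation}\label{eq:uniform}
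\sup_\vartheta|(P_N-Q_N)f_\vartheta|\le C\varsigma^3R\,\eta .
\end{equation}

\emph{Tails.} By~\eqref{eq:rankone} and~\eqref{eq:tail}, for $\|v\|\le1$ and $h\ge0$,
\[
\frac1N\sum_t(|\ip v{x_t}|-h)_+^2\le C\sigma^2\big(e^{-h^2/(2\sigma^2)}+\eta^{3/2}\big).
\]
The $g_t$ are i.i.d. By Lemma~\ref{lem:subg}, with probability $1-e^{-D}$ they satisfy \textbf{(A1)}, and hence this bound, with an absolute constant in place of $\sigma$. So does the standard Gaussian distribution itself. Writing $v=(v^0,v^x,v^y)$, we have
\[
|\ip v{Z_t}|\le1+\sum_i|\ip{v^x+\bA_i^\top v^y}{x_t}|+\tau|\ip{v^y}{g_t}| .
\]
Splitting $h$ equally among these $k+2$ terms gives, under both $P_N$ and $Q_N$,
\begin{equation}\label{eq:Ztail}
\E(|\ip vZ|-h)_+^2\le C\varsigma^2\big(e^{-h^2/(C\varsigma^2)}+\eta^{3/2}\big).
\end{equation}

\emph{Truncation.} Let $T=C'\varsigma\sqrt{\log(e/\eta)}$ for a large constant $C'$. Define $\tilde f_\vartheta$ by clipping the two linear factors of $f_\vartheta$ to $[-T,T]$. If these factors equal $a$ and $b$, then
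\[
|f_\vartheta-\tilde f_\vartheta|\le a^21_{|a|>T}+b^21_{|b|>T}\le4(|a|-T/2)_+^2+4(|b|-T/2)_+^2 .
\]
By~\eqref{eq:Ztail}, clipping changes either expectation by at most $C\varsigma^2\eta^{3/2}$. Markov's inequality and~\eqref{eq:Ztail} also give $\Pr[|\ip vZ|>h]\le C(e^{-h^2/(C\varsigma^2)}+\eta^{3/2})$ for $h\ge\varsigma$. So a clipped factor has eighth moment at most $C\varsigma^8+C\eta^{3/2}T^8\le C\varsigma^8$. Under both measures we therefore have $\|\tilde f_\vartheta\|_4\le C\varsigma^2$. Changing one of the three factors at a time and using Cauchy--Schwarz gives $\|\tilde f_\vartheta-\tilde f_{\vartheta'}\|_1\le C\varsigma^3\|\vartheta-\vartheta'\|$. Since $\|f\|_2\le\|f\|_1^{1/3}\|f\|_4^{2/3}$, it follows that
\begin{equation}\label{eq:incr}
\|\tilde f_\vartheta-\tilde f_{\vartheta'}\|_{L^2(Q_N)}\le C\varsigma^3\|\vartheta-\vartheta'\|^{1/3}.
\end{equation}

\emph{Chaining.} For $0\le l\le\lceil\log_2(1/\eta)\rceil$, fix a $2^{-l}$-net of the parameter set with at most $e^{CD(l+R)}$ points. Link each point of level $l\ge1$ to a nearest point of level $l-1$, and link the points of level $0$ to the zero function. If $f$ is the difference of the clipped functions along a link, then $N(P_N-Q_N)f$ is a sum of martingale differences bounded by $4T^2$. Under \textbf{(A1)}, their conditional variances sum to at most $CN\varsigma^62^{-2l/3}$, by~\eqref{eq:incr} or, at level $0$, by the $L^4$ bound. Apply Lemma~\ref{lem:freedman} to the real and imaginary parts and take a union bound. Outside an event of probability $e^{-D}$, every link at every level $l$ satisfies
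\[
|(P_N-Q_N)f|\le C\varsigma^32^{-l/3}\eta\sqrt{l+R}+CT^2\eta^2(l+R).
\]
The sum over $l$ is at most $C\varsigma^3R(\eta+\eta^2\log^3(e/\eta))\le C\varsigma^3R\eta$. Passing from an arbitrary $\vartheta$ to the finest net costs $C\varsigma^3\eta$, by the $L^1$ bound. This proves~\eqref{eq:uniform}.

\emph{Inverting the noise.} For a distribution $P$ let $\bS_P=\E_Pe^{\ii\ip\theta Z}ZZ^\top$. Let $e_0$ be the first coordinate vector, so that $\ip{e_0}Z=1$, and define the linear map
\[
\mathcal T_s\bS=e^{s\|\bJ\theta\|^2/2}\big(\bQ\bS\bQ^\top-s\,(e_0^\top\bS e_0)\bJ\big),\qquad\bQ=\bI-\ii s\bJ\theta e_0^\top .
\]
The term of frequency $\theta$ in~\eqref{eq:est} is $c_\theta\mathcal T_s\bS_{P_N}$. Differentiation shows that
\[
\mathcal T_s\bS_P=-\nabla_\theta^2\big(e^{s\|\bJ\theta\|^2/2}\,\E_Pe^{\ii\ip\theta Z}\big).
\]
Adding noise $\cN(0,v\bJ)$ multiplies a characteristic function by $e^{-v\|\bJ\theta\|^2/2}$. So if $\bar P$ is the empirical distribution of the $\bar Z_t$, then $\mathcal T_s\bS_{Q_N}=\mathcal T_{s-\tau^2}\bS_{\bar P}$, and this matrix times $c_\theta$ is the term of frequency $\theta$ in $\bM^{(\tau^2-s)}(\omega)$. For $|s|\le\sigma^2$, both $\mathcal T_s$ and its derivative in $s$ have norm at most $e^{C\sigma^2R^2}$. The first claim now follows from~\eqref{eq:uniform}. The second follows because $\mathcal T_0$ is the identity and $\|\bS_{\bar P}\|\le Ck\sigma^2$ by~\eqref{eq:rankone}.
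\end{proof}

\section{Proof of Warm Start for One Output Direction}

\begin{proof}[Proof of Lemma~\ref{lem:step}]
Let $\xi=\max_i\|w_i-a_i\|\in(\veps',2]$ be attained at $i^*$. Then $\xi^2\ge\Phi/k$. If some $a_j$ is within $\xi/2$ of $w_{i^*}$, the move $a_{i^*}\leftarrow a_j$ lowers $\Phi$ by at least $3\xi^2/4$, and it is chosen with probability $1/(2k^2)$.

Otherwise, one of the at most $\log_2(4/\veps')$ available scales satisfies $\xi/2\le h\le\xi$. Suppose it is drawn. Then $\dist_{i^*}\ge\xi/2\ge B/L$, so $\mu\ge\delta/2$ by Lemma~\ref{lem:filter}, and $\hat\mu\ge\delta/4$. Let $\bG=\bM_{xx}/(\sigma^2\mu)$ and $\widehat\bG=\hM_{xx}/(\sigma^2\hat\mu)$.

\emph{Few eigenvalues are large.} By~\eqref{eq:weighted} and $\eta^2\le\mu$, the top $r$ eigenvalues of $\bG$ sum to at most $2r+\Lambda$. So $\|\bG\|\le\Lambda+2$, and fewer than $\Lambda$ eigenvalues exceed $3$. Also $\|\widehat\bG-\bG\|\le4\nu(1+\|\bG\|)/\delta\le1$. Hence the spectrum of $\widehat\bG$ lies in $[-1,\Lambda+3]$, and fewer than $\Lambda$ of its eigenvalues exceed $4$.

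\emph{Some error vector correlates with them.} A point with $|\ip{w_{z_t}-a_{z_t}}{x_t}|\le B/2$ has weight at most $\zeta$. So the other points carry mass at least $\mu-\zeta\ge\mu/2$. Since $B\ge L\xi/4$,
\[
\sum_i(w_i-a_i)^\top\bG(w_i-a_i)\ge\frac1{\sigma^2\mu N}\sum_t\omega(\bar Z_t)\ip{w_{z_t}-a_{z_t}}{x_t}^2\ge\frac{B^2}{8\sigma^2}\ge\frac{L^2\xi^2}{128\sigma^2}\ge12k\xi^2 .
\]
Thus for some $i$ the vector $b=w_i-a_i$ satisfies $b^\top\widehat\bG b\ge11\xi^2$, while $\|b\|\le\xi$. Let $\bP$ project onto the eigenvectors of $\widehat\bG$ with eigenvalue at least $6$. Then $11\xi^2\le6\xi^2+(\Lambda+3)\|\bP b\|^2$, so $\|\bP b\|^2\ge\xi^2/\Lambda$.

\emph{The step.} Let $v=f(\widehat\bG)g$. The properties of $f$ give $\E\|v\|^2\le\Lambda$, and show that $\ip bv$ is a centered Gaussian with variance at least $9\xi^2/(16\Lambda)$. So $\ip bv\ge\xi/(2\sqrt\Lambda)$ with probability at least $1/4$, and $\|v\|^2>8\Lambda$ with probability at most $1/8$. With probability at least $1/8$, therefore,
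\[
\Big\|b-\frac{hv}{16\Lambda^{3/2}}\Big\|^2\le\|b\|^2-\frac{h\xi}{16\Lambda^2}+\frac{h^2}{32\Lambda^2}\le\|b\|^2-\frac{\xi^2}{128\Lambda^2}.
\]
The projection does not increase the distance to $w_i$. Multiplying by the probabilities of drawing this move, this $i$ and this $h$ gives the claim.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:warm}]
Initially $\Phi\le k$, and $T$ successful steps would bring $\Phi$ down to $\veps'^2$. By Lemma~\ref{lem:step}, a trial records a tuple with $\max_i\|w_i-a_i\|\le\veps'$ with probability at least $(16k^2\log_2(4/\veps'))^{-T}\ge1/K$. So some trial does, with probability $1-\beta'$.

Consider the test, which has $B=L\veps$. If every $w_i$ is within $2\veps'=B/H$ of a list, then $\mu\le2k\zeta\le\delta/8$ by Lemma~\ref{lem:filter}, and the list passes. If some $w_i$ is farther than $\veps$ from it, then $\mu\ge\delta/2$, and it fails. Hence a list is returned, and it approximates every $w_i$ within $\veps$. If the $w_i$ are more than $2\veps$ apart, this takes $k$ vectors. If $\|w_i-w_j\|\le\veps'$ for some $i\ne j$, the good tuple still passes after $a_j$ is deleted.
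\end{proof}

\section{Proof for Finding a Direction that Separates the Weights}

\begin{proof}[Proof of Lemma~\ref{lem:separate}]
Each call to \textsc{TailDescent} fails with probability at most $\beta'$, and we exclude these failures by a union bound. By Lemma~\ref{lem:warm}, any returned $u$ then has separation more than $\veps_2L/(2H)=\gamma$. It remains to show that a trial returns with probability at least $1/K$.

Call a pair $\{i,j\}$ \emph{$c$-split} if $\|(\bA_i-\bA_j)^\top u_l\|\ge c$ for some $u_l$ found so far in the trial. Suppose that $\{i,i'\}$ is not $\gamma_1$-split. We show that a suitable $F$ produces a new $3\gamma_1$-split pair.

Let $\mathcal J$ be the set of $j$ such that $\{i,j\}$ is $3\gamma_1$-split, so $i,i'\notin\mathcal J$. For each $j\in\mathcal J$, choose $(u_l,a)\in\mathcal P$ such that $u_l$ witnesses this and $\|\bA_j^\top u_l-a\|\le\veps_1$. Let $F$ consist of these pairs. Then $|F|<k$, $\dist_i\ge2\gamma_1$, $\dist_{i'}\ge\gamma_1$, and $\dist_j\le\veps_1$ for $j\in\mathcal J$. Put $\lambda=p^3\Delta^2/4$. For sufficiently small $\veps_1$ and $\nu_0$, Lemma~\ref{lem:filter} gives
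\[
\bX_i,\bX_{i'}\succeq\tfrac12p^3\bI,\qquad\sum_{j\in\mathcal J}\|\bX_j\|\le\lambda/24 .
\]
The Schur complement $\bV=\bM_{yy}-\bM_{yx}\bM_{xx}^{-1}\bM_{xy}$ satisfies
\begin{equation}\label{eq:schur}
u^\top\bV u=\min_{a\in\R^d}\sum_j(\bA_j^\top u-a)^\top\bX_j(\bA_j^\top u-a).
\end{equation}
The terms $i$ and $i'$ give $u^\top\bV u\ge\frac14p^3\|(\bA_i-\bA_{i'})^\top u\|^2$, so $\|\bV\|\ge\lambda$. Since $\bM_{xx}\succeq\frac12p^3\bI$ and $\|\bM\|\le Ck\sigma^2$, we have $\|\widehat\bV-\bV\|\le\Gamma^{O(1)}\nu\le\lambda/10$. So $\widehat\bV\succeq-\frac\lambda{10}\bI$ and $\lambda_{\max}(\widehat\bV)\ge0.9\lambda$. With probability at least $1/2$, the power method meets its target in $O(\log(2m))$ iterations, and the new direction $u$ then has $u^\top\bV u\ge\lambda/3$. Taking $a=\bA_i^\top u$ in~\eqref{eq:schur} gives
\[
\frac\lambda3\le3k\sigma^2\max_{j\notin\mathcal J}\|(\bA_j-\bA_i)^\top u\|^2+\frac\lambda6 .
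\]
So some $j\notin\mathcal J$ has $\|(\bA_j-\bA_i)^\top u\|^2\ge\lambda/(18k\sigma^2)\ge9\gamma_1^2$, as required.

Since $|\mathcal P|\le k^3$, the suitable $F$ is drawn with probability at least $2^{-k^3}$. There are fewer than $k^2$ pairs. So with probability at least $1/K$, all pairs are $\gamma_1$-split at the end of the inner loop.

In that case, for each $i\neq j$, the Gaussian vector $(\bA_i-\bA_j)^\top\sum_lb_lu_l$ has standard deviation at least $\gamma_1$ in some direction. Its norm is below $\gamma_1/k^2$ with probability at most $0.8/k^2$. Also $\|\sum_lb_lu_l\|>2k$ with probability at most $1/4$. With probability at least $1/3$, then, $u$ separates all pairs by $\gamma_1/(2k^3)>2\veps_2$, and it is returned.
\end{proof}

\section{Proof for Learning the Weights from Warm Start}

In this section $w_i=\bA_i^\top u$, $\xi=\max_i\|w_i-a_i\|$ and $B=p\gamma/2$.

\begin{proof}[Proof of Lemma~\ref{lem:refine}]
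Suppose $\xi\le\veps_3$ at the start of a round. The filter used for component $i$ has $\dist_i\ge\gamma/2=B/p$, and $\dist_j\le\xi$ for $j\ne i$. By Lemma~\ref{lem:filter}, $\bM_{xx}\succeq\frac12p^3\bI$, so $\hM_{xx}\succeq\frac14p^3\bI$. We have
\[
\hA_i-\bA_i=(\hM_{yx}-\bA_i\hM_{xx})\hM_{xx}^{-1},\qquad\bM_{yx}-\bA_i\bM_{xx}=\sum_{j\ne i}(\bA_j-\bA_i)\bX_j .
\]
Using Lemma~\ref{lem:filter} again, for sufficiently small $\veps_3$,
\[
\|\hA_i-\bA_i\|\le\frac4{p^3}\Big(2k\sigma^2\big(12(\sigma\xi/B)^{3/2}+\eta^2\big)+2\nu\Big)\le\frac\xi2+\frac{16k\sigma^2}{p^3}\,\nu .
\]
This also bounds the next value of $\xi$, and it is at most $\veps_3$ by the choice of $\nu_0$. After $\lceil\log_2N\rceil$ rounds the bound is at most $1/N+32k\sigma^2\nu/p^3$, and $1/N\le\nu$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:exact}]
We use a trimmed form of alternating minimization \citep{yi2014}. Let $r_{tj}=\ip u{y_t}-\ip{a_j}{x_t}$ and
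\[
S_i=\big\{t:\ |r_{tj}|\ge\max\{B,|r_{ti}|\}\text{ for all }j\ne i\big\}.
\]
One round replaces each $a_i$ by the least squares fit of $\ip u{y_t}$ on $S_i$.

Let $\mathcal E=\{t:|r_{tz_t}|\ge B\}$. By~\eqref{eq:rankone}, $|\mathcal E|/N\le3k\sigma^2\xi^2/B^2$. For sufficiently small $\veps_3$ and $\nu_0$, this is at most $p/2$, and $\bG=\frac1N\sum_{t\in\mathcal E}x_tx_t^\top$ has norm at most $p^3/(4k)$. For any unit $v$, \textbf{(A2)} gives $pN$ points of component $i$ with $|\ip v{x_t}|\ge p$ and $|r_{tj}|\ge B$ for all $j\ne i$. Those outside $\mathcal E$ lie in $S_i$. Hence $\frac1N\sum_{t\in S_i}x_tx_t^\top\succeq\frac12p^3\bI$.

A point of $S_i$ with $z_t=j\ne i$ lies in $\mathcal E$ and has $|r_{ti}|\le|r_{tj}|$. It therefore satisfies $|\ip{w_j-w_i}{x_t}|\le\sum_l|\ip{w_l-a_l}{x_t}|$. By Cauchy--Schwarz,
\[
\Big\|\frac1N\sum_{t\in S_i}\ip{w_{z_t}-w_i}{x_t}\,x_t\Big\|\le k\xi\|\bG\|\le\frac{p^3\xi}4 .
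\]
So a round halves $\xi$. After $O(\log N)$ rounds we have $|\mathcal E|<1$, and $S_i$ contains only points of component $i$. Regressing $y_t$ on $x_t$ over $S_i$ then gives $\bA_i$.
\end{proof}

\section{Proof of the Main Theorem and Its Corollaries}\label{app:main}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Fix data that satisfy \textbf{(A1)}, \textbf{(A2)} and the conclusion of Lemma~\ref{lem:denoise}. Here $R=\Gamma^{O(1)}$ is chosen to cover all filters of width at least $B_{\min}$ and all functions $\omega^\circ$. Let $1\le K_1\le K$ bound their constants $K_\omega$. A guess $s\le\tau^2$ gives $\nu$-accurate estimates with $\nu=K_1(\eta+\tau^2-s)$.

There are at most $K\log^2(N/\beta)$ calls to randomized subroutines. So for $N$ as large as assumed, with probability $1-\beta/2$, the conclusions of Lemmas~\ref{lem:warm}--\ref{lem:refine} hold in every run with $s\le\tau^2$ and $\nu\le\nu_0$. Assume this. We define $K_2$ and $K_3\ge1$ below, and then set $K_0=K_1(1+K_3)/\nu_0$. For $N\ge K_0^2D$, every step size satisfies $\eta\le\alpha\le1/K_0$.

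\emph{A run with $0\le\tau^2-s\le\alpha$ is accepted.} Here $\nu\le2K_1\alpha\le\nu_0$. By Lemma~\ref{lem:refine}, the error $\xi$ of the $a_i$ is at most $\min\{\gamma/4,\Gamma^{O(1)}K_1\alpha\}$. So the $a_i$ are $\gamma/2$-separated. The mass of $\omega^\circ$ is at most $3k\sigma^2\xi^2/H^2\le\xi$. Hence $\hat\mu(\omega^\circ)\le\xi+2K_1\alpha\le K_2\alpha$, where $K_2=\Gamma^{O(1)}K_1$.

\emph{An accepted run with $s\le\tau^2$ has $\tau^2-s\le K_3\alpha$.} Let $\lambda=\sqrt{\tau^2-s}$, and assume $\lambda>0$. The $a_j$ are $\gamma/2$-separated, so at least $k-1$ of them are at distance at least $\gamma/4$ from $\bA_1^\top u$. By \textbf{(A2)} and~\eqref{eq:tail}, there are $pN/2$ points of component $1$ whose noiseless residuals $r_1,\dots,r_k$ all have $|r_j|\le H$, with $|r_j|\ge p\gamma/4$ for at least $k-1$ indices. Fresh noise of variance $\lambda^2$ changes each $r_j$ to $r_j+\lambda g$, for a single $g\sim\cN(0,1)$.

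The set of $g\in[-1,1]$ with $|r_j+\lambda g|<\max\{|r_j|,\lambda\}/(4k)$ is empty if $|r_j|\ge2\lambda$, and has length at most $1/k$ otherwise. Removing these $k$ sets from $[-1,1]$ leaves length at least $1$, and hence Gaussian measure at least $1/5$. Also $\sin^2(r/H)\ge r^2/(4H^2)$ for $|r|\le H+\sigma$. So the top left entry of $\bM^{(\lambda^2)}(\omega^\circ)$ is at least
\[
\frac p{10}\,(8kH)^{-2k}\,(p\gamma/4)^{2k-2}\,\lambda^2 .
\]
By acceptance and Lemma~\ref{lem:denoise}, it is at most $(K_1+K_2)\alpha$. This proves the claim with $K_3\le K$.

\emph{The error.} By the first claim, $s$ is increased only when $s+\alpha<\tau^2$, so $s\le\tau^2$ throughout. The first step size takes at most $2K_0\sigma^2+1$ runs. By the second claim, each later one takes at most $2K_3+1$. The last accepted run has $\alpha=\eta$, so $\nu\le K_1(1+K_3)\eta\le\nu_0$. Lemma~\ref{lem:refine} gives error $K\eta$. For $\tau=0$, apply Lemma~\ref{lem:exact} to the output.

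\emph{The running time.} We never form $\hM$. By~\eqref{eq:est}, it can be applied to a vector in time $KN(d+m)$. A descent step uses $n'$ such products. Every linear system that the analysis relies on is positive definite with condition number $\Gamma^{O(1)}$. Gradient descent solves it to accuracy $N^{-C}$ with $\Gamma^{O(1)}\log N$ products, and errors of this size are absorbed by the bounds above. The power method needs $O(\log(2m))$ solves, and each $\hA_i$ needs $m$. Multiplying by the numbers of trials and runs gives the stated time. For $\tau=0$, the final regression is solved to accuracy $\veps$ in the same way.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:iid}]
Lemma~\ref{lem:subg} with $\mathcal W=\{\bI\}$ gives \textbf{(A1)} with probability $1-e^{-D}$. The events that define $q_i(\ell)$ form a class of VC dimension $O(dk\log k)$. With probability $1-e^{-D}$, all their empirical frequencies are within $Ck\eta\le\min\{p,\delta\}$ of their probabilities. This gives \textbf{(A2)}. For the second part, Lemma~\ref{lem:gauss} allows $p=p_{\min}/(4k)$ and $\delta=\frac18p_{\min}e^{-8k^3L^2}$.
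\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:switch}]
Take $y_t=x_{t+1}/\kappa$. Then~\eqref{eq:model} and \textbf{(A3)} hold, with separation $\Delta/\kappa$.

Unrolling the recursion gives $x_t=\tau\kappa\sum_{h\ge0}\rho^h\bW_{t,h}g_{t-1-h}$, where $g_s=0$ for $s<0$. Each $\bW_{t,h}$ belongs to a fixed set of at most $k^h$ matrices of norm at most $1$. Apply Lemma~\ref{lem:subg} for each $h$. It holds for all choices of the matrices at once, so it does not matter that they are chosen adaptively. Summing over $h$ by Minkowski's inequality, \textbf{(A1)} holds with probability $1-2e^{-D}$ for
\[
\sigma=C\kappa^2\sum_{h\ge0}\rho^h\sqrt{1+h+h\log k}\le\frac{C\kappa^2\sqrt{\log k}}{(1-\rho)^{3/2}} .
\]

For \textbf{(A2)}, let $\ell\in\{1/(4k),L\}$, and let $c_\ell$ be the lower bound of Lemma~\ref{lem:gauss} at distance $2\ell$. Given $\mathcal H_t$, the vector $x_t$ is Gaussian with covariance $\tau^2\bI\succeq\bI$. So for fixed unit $v_1,\dots,v_k$,
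\[
\Pr\big[z_t=i,\ \min_j|\ip{v_j}{x_t}|\ge2\ell\ \big|\ \mathcal H_t\big]\ge c_\ell\,\phi_{t,i}.
\]
Apply Azuma's inequality, with a union bound over $i$, $\ell$ and all $k$-tuples from an $\eta$-net of the sphere. With probability $1-e^{-D}$, each of these events has frequency at least $\frac{c_\ell}N\sum_t\phi_{t,i}-C\eta\sqrt{k\log(3/\eta)}$. By~\eqref{eq:rankone}, moving $v_j$ by at most $\eta$ changes $\ip{v_j}{x_t}$ by more than $\ell$ for at most a $3\sigma^2\eta^2/\ell^2$ fraction of $t$. Hence $q_i(\ell)\ge c_\ell p_{\min}/2$ when $N\ge KD$. This is \textbf{(A2)} with $p=p_{\min}/(4k)$ and $\delta=\frac18p_{\min}e^{-32k^3L^2}$. Since $3e^{-D}\le\beta$, Theorem~\ref{thm:main} completes the proof.
\end{proof}

\section{Proof of the Lower Bound}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
We prove part 1, and then give the changes for part 2. Constants $C_k$ depend only on $k$.

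\emph{The instances.} Let $r=k/2$, and let $\bU=(u_1,\dots,u_r)$ have orthonormal columns in $\R^d$. The $k$ components are equally likely, with weights $\pm u_j$. In the two components $\pm u_j$, draw $s=\ip{u_j}x$ from $\cN(0,1)$ conditioned on $|s|\le\sqrt k/2$. Given $s$, draw the coordinates $\ip{u_l}x$ for $l\ne j$ independently from $\cN\big(0,\frac{r-s^2}{r-1}\big)$. This variance lies in $[1/2,4/3]$. Orthogonally to $\bU$, let $x$ be an independent standard Gaussian. Then $x$ is sub-Gaussian with an absolute constant $\sigma_0$.

\emph{They are spread.} Fix a component $\pm u_j$ and unit vectors $v_1,\dots,v_k$. Consider the open set of $x$ with $|\ip{u_j}x|<\sqrt k/2$ and $\min_l|\ip{v_l}x|>\sqrt k/3$. It is nonempty, because it contains $0.4\sqrt k\,u_j$ plus a long generic vector orthogonal to $u_j$. So it has positive probability. By Fatou's lemma this probability is lower semicontinuous in $(v_1,\dots,v_k)$. By rotation invariance, its infimum is the same as in dimension $r+k$. By compactness, the infimum is a positive number depending only on $k$. This gives $p=\delta$.

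\emph{They match three moments.} Given the noiseless label $\bar y=\pm s$, the component is still uniform, and the law of $\bU^\top x$ is invariant under sign changes of its coordinates. Moreover
\[
\E[\ip{u_l}x^2\mid\bar y]=\frac{\bar y^2}r+\frac{r-1}r\cdot\frac{r-\bar y^2}{r-1}=1 .
\]
So given $\bar y$, and hence given $y$, the vector $\bU^\top x$ has the moments of $\cN(0,\bI_r)$ up to degree three.

Let $Q$ be the distribution under which $y$ has the same marginal and $x\sim\cN(0,\bI)$ is independent of it. The density of the instance relative to $Q$ has the form $\mathcal L_\bU=h(\bU^\top x,y)$. We have $\E_Qh^2\le C_k$. Indeed, the variances above lie in $[1/2,4/3]$, and $\int\varphi(y-\bar y)^2/\varphi(|y|+\sqrt k)\,dy\le C_k$, where $\varphi$ is the standard normal density and the denominator bounds the density of $y$ from below.

Expand $h(\cdot,y)$ in orthonormal Hermite tensors, with coefficients $h_n(y)$. Then $h_0=1$ and $h_1=h_2=h_3=0$. Consequently
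\[
\chi(\bU,\bU'):=\E_Q(\mathcal L_\bU-1)(\mathcal L_{\bU'}-1)=\sum_{n\ge4}\E\,\ip{h_n(y)}{(\bU^\top\bU')^{\otimes n}h_n(y)},
\]
so $|\chi(\bU,\bU')|\le C_k\|\bU^\top\bU'\|^4$. For independent uniformly random frames, the entries of $\bU^\top\bU'$ are sub-Gaussian at scale $C/\sqrt d$. Hence $(\E|\chi|^t)^{1/t}\le C_kt^2/d^2$ for all $t\ge1$.

\emph{Queries.} The remaining argument is standard \citep{feldman2017,brennan2021}. Let $n=d^{2-c}$. For a query $f$, let $f_0$ and $f_\bU$ be its means under $Q$ and under the instance. If $f_0$ is not a valid answer for $\bU$, then
\[
\mathrm{Var}_Qf\le f_0(1-f_0)\le f_\bU(1-f_\bU)+|f_\bU-f_0|\le2n(f_\bU-f_0)^2 .
\]
Let $\mathcal S$ be the set of such $\bU$ with $f_\bU>f_0$, and suppose it has measure $\alpha>0$. Average $f_\bU-f_0=\E_Q(f-f_0)(\mathcal L_\bU-1)$ over $\mathcal S$, and apply the Cauchy--Schwarz and H\"older inequalities. This gives
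\[
\frac1{2n}\le\E[\chi(\bU,\bU')\mid\bU,\bU'\in\mathcal S]\le\alpha^{-2/t}\,\frac{C_kt^2}{d^2}.
\]
For $t=d^{c/3}$ and large $d$, it follows that $\alpha\le e^{-t}$. The case $f_\bU<f_0$ is the same.

Fix the random choices of an algorithm that makes at most $e^t/100$ queries, and answer each query by $f_0$. These answers are valid for at least $98\%$ of the frames, and the resulting output does not depend on $\bU$. A fixed output contains a vector within $1/5$ of $u_1$ for only an $o(1)$ fraction of the frames. So the success probability, averaged over $\bU$, is below $2/3$.

\emph{Part 2.} For a unit $u\in\R^d$, take the weights $\pm\frac12uu^\top$ and the noise covariance $\bI-\frac14uu^\top$. Then $(x,y)$ is standard Gaussian orthogonally to the frame $\bU=((u,0),(0,u))$. On the frame it is an equal mixture of two Gaussians with unit variances and correlations $\pm1/2$. This mixture matches three moments of $\cN(0,\bI_2)$ and has a square integrable density relative to it. Since $\|\bU^\top\bU'\|=|\ip u{u'}|$, the argument above applies with $Q=\cN(0,\bI_{2d})$. Finally, a fixed matrix is within $1/5$ of $\frac12uu^\top$ for only an $o(1)$ fraction of $u$, because any two such vectors have $|\ip u{u'}|\ge3/5$.
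\end{proof}

\section{Tools}

\begin{lemma}[Sub-Gaussian sums]\label{lem:subg}
Let $b_1,\dots,b_N$ be independent vectors of dimension at most $D$, with $\E\exp(\ip v{b_t}^2/\sigma_0^2)\le2$ for all unit $v$. Let $\mathcal W$ be a finite set of square matrices of norm at most $1$, and let $h\ge0$. With probability $1-e^{-D-h}$, for all choices $\bW_t\in\mathcal W$, the sequence $(\bW_tb_t)_t$ satisfies the inequality in \textbf{(A1)} with $\sigma^2=C\sigma_0^2(1+h+\log|\mathcal W|)$.
\end{lemma}

\begin{proof}
Let $\bU$ have $r$ rows and norm at most $1$. A $1/2$-net of the sphere in $\R^r$ shows that $\E\exp(\|\bU\bW_tb_t\|^2/(4\sigma_0^2))\le2\cdot5^r\le10^r$. So for fixed $S$, $\bU$ and $(\bW_t)_{t\in S}$,
\[
\Pr\Big[\sum_{t\in S}\|\bU\bW_tb_t\|^2>4\sigma_0^2\big(r|S|\log10+\lambda\big)\Big]\le e^{-\lambda}.
\]
The square root of the sum is a seminorm in $\bU$. Its supremum over $\|\bU\|\le1$ is at most twice its maximum over a $1/2$-net, which can be chosen with at most $5^{rD}$ points. Take a union bound over the net, the matrices, $S$ and $r$, with
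\[
\lambda=D+h+r+|S|+rD\log5+|S|\log(eN/|S|)+|S|\log|\mathcal W| .\qedhere
\]
\end{proof}

\begin{lemma}[Gaussians are spread]\label{lem:gauss}
Let $x=x'+g$, where $g\sim\cN(0,\bI)$ is independent of $x'$. For unit vectors $v_1,\dots,v_k$, the probability that $\min_j|\ip{v_j}x|\ge\ell$ is at least $1/2$ if $\ell\le1/(2k)$, and at least $\frac14e^{-8k^3\ell^2}$ if $\ell\ge1$.
\end{lemma}

\begin{proof}
Condition on $x'$ and work in the span of the $v_j$, which has dimension at most $k$. If $g$ is replaced by $\cN(0,\lambda^2\bI)$ with $\lambda\ge2k\ell$, each of the $k$ slabs has probability at most $\ell/\lambda\le1/(2k)$. With $\lambda=1$ this is the first claim. For the second, take $\lambda=2k\ell$. Under $\cN(0,\lambda^2\bI)$, the event holds together with $\|g\|^2\le4k\lambda^2$ with probability at least $1/4$. On that ball the density of $\cN(0,\bI)$ is at least $e^{-2k\lambda^2}$ times the density of $\cN(0,\lambda^2\bI)$.
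\end{proof}

\begin{lemma}[\citealp{freedman1975}]\label{lem:freedman}
Let $X_1,\dots,X_N$ be real martingale differences with $|X_t|\le b$, and let $W$ be the sum of their conditional variances. For all $V,\lambda>0$,
\[
\Pr\Big[\Big|\sum_tX_t\Big|>\sqrt{2V\lambda}+b\lambda\ \text{ and }\ W\le V\Big]\le2e^{-\lambda}.
\]
\end{lemma}

\end{document}
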